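\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\K}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\Zs}{\mathcal Z_\star}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Local Linear Convergence of PDHG and ADMM for Conic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

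\begin{document}
\maketitle

\begin{abstract}
Ding, Lu and Yang proved that the primal-dual hybrid gradient method (PDHG) and the alternating direction method of multipliers (ADMM) converge linearly near any solution of a conic program that satisfies strict complementarity and quadratic facial violation. Their proof passes through uniform quadratic growth of two augmented Lagrangians, quadratic growth of a smoothed gap, and metric subregularity. We give a direct proof that needs none of these properties and quotes only textbook convex analysis. The term usually dropped from the Fej\'er inequality is the complementarity violation that appears in the facial condition. Keeping it bounds the squared distance to the solution set by a telescoping quantity, and one summation gives the linear rate. The argument treats both methods at once, gives linear convergence of the iterates themselves, and carries over to convex composite optimization.
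\end{abstract}

\section{Introduction}

Linear, second-order cone and semidefinite programs are all instances of conic programming. Let $\mathbf E$ and $\mathbf F$ be finite-dimensional Euclidean spaces, $A:\mathbf E\to\mathbf F$ a linear map, $b\in\mathbf F$, $c\in\mathbf E$, and $\K\subset\mathbf E$ a closed convex cone with dual cone $\K^*$. We study the program
\begin{equation}\label{eq:p}\tag{P}
\min\ \ip{c}{x}\quad\text{s.t.}\quad Ax=b,\quad x\in\K,
\end{equation}
together with its dual
\begin{equation}\label{eq:d}\tag{D}
\max\ -\ip{b}{y}\quad\text{s.t.}\quad s=c+A^\top y\in\K^*.
\end{equation}

Large instances are often solved by PDHG \cite{CP} or ADMM \cite{GM}. The worst-case rates of these methods are sublinear, yet their final phase is frequently linear. The standard explanation is metric subregularity of the KKT mapping \cite{HSZ,YZZ}, a property that is hard to check when $\K$ is not polyhedral.

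Recent work derives the linear rate from strict complementarity. For semidefinite programming (SDP), this was done by Kang, Jiang and Yang \cite{KJY} for ADMM and by Jiang \cite{Jiang} for PDHG. Both linearize the projection onto the semidefinite cone. Li, Huang, Liu, Ge and Ye \cite{LHLGY} treat restarted averaged PDHG for quadratic objectives over products of nonnegative, second-order and semidefinite cones.

The general theorem is due to Ding, Lu and Yang \cite{DLY}. It covers both methods and every closed convex cone, assuming strict complementarity and a condition on two faces called quadratic facial violation (QFV). Theirs is the only proof we know at this generality, and it has five stages:
\begin{enumerate}
\item bounded linear regularity \cite{BBL} and a uniform version of QFV give quadratic growth of the primal and dual augmented Lagrangians, uniformly over nearby multipliers;
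\item Fenchel duality converts this into quadratic growth of a smoothed gap;
\item growth of the smoothed gap implies metric subregularity;
\item the iterates stay near the solution, which is shown separately for PDHG and, through Douglas--Rachford splitting, for ADMM;
\item metric subregularity upgrades a quoted sublinear rate to a linear one.
\end{enumerate}
This leads to the question we address:
\begin{center}
\emph{Can the linear rate be read off directly from the two geometric hypotheses?}
\end{center}

\paragraph{Our contribution}
It can. We reprove the main theorem of \cite{DLY} under the same hypotheses.

\begin{thm*}[Informal]
Let $\bar z$ be a strictly complementary solution of \eqref{eq:p} and \eqref{eq:d} at which QFV holds. If PDHG or ADMM starts near $\bar z$, or converges to $\bar z$, then its iterates converge linearly to a solution.
\end{thm*}

\begin{itemize}
\item \textbf{A direct proof.} Let $d_j$ be the distance from the iterate $z^j$ to the solution set, and let $\hat z^j$ be the nearest solution. Let $\Delta_j(p)$ be the decrease during step $j$ of the squared distance to a point $p$, measured in the seminorm of the method. Up to constants, the proof is the chain
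\[
\sum_{j\ge k}d_{j+1}^2\ \lesssim\ \sum_{j\ge k}\Delta_j(\bar z)\ \le\ 2\sum_{j\ge k}\Delta_j(\hat z^k)\ \lesssim\ d_k^2 .
\]
The first inequality follows from QFV and linear algebra, since the solution set is affine near $\bar z$. The second holds because $\Delta_j$ is an affine function that is nonnegative on the solution set. The third is telescoping. The chain forces geometric decay. No merit function, theorem on intersections of convex sets, or sublinear rate is needed, and QFV is applied only at $\bar z$.

\item \textbf{The extensions.} Metric subregularity becomes a short corollary, and with it the restarted Halpern rate of \cite{DLY}. The composite version of the theorem requires one more identity.
\end{itemize}

The paper \cite{DLY} also proves that three regularity conditions are equivalent, and verifies QFV for particular cones. These results are of separate interest. We neither use nor reprove them.

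\paragraph{Ideas taken from earlier work}
The common proximal-point form of the two methods comes from \cite{HY,LY} and is also used in \cite{DLY}. Handling a singular preconditioner through a Lipschitz resolvent is the approach of \cite{BCLN}; see also \cite[(3.6)]{Jiang}. Error bounds in terms of complementary faces appear in \cite{Sturm,DU}. For SDP, the local affineness of the solution set is \cite[Lemma 5.1]{Jiang}, and the elementary identity \eqref{eq:cross} is used in \cite[Example 4.4]{Jiang} on an instance with a unique solution. Our point $2\hat z-\bar z$ adapts the point $2v-v_0$ that \cite[Section 6.1]{DLY} uses inside each subdifferential to obtain uniform constants. What we add is to apply this device once, to the solution set, and to combine it with the full Fej\'er identity.

\paragraph{Paper organization}
Section \ref{sec:prelim} states the hypotheses. Section \ref{sec:eb} turns them into an error bound, from which Section \ref{sec:linear} deduces the theorem. Section \ref{sec:comp} treats composite problems, and Section \ref{sec:concl} concludes.

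\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $z=(x,y)\in\mathbf E\times\mathbf F$. Norms, distances, projections and closed balls $B_r(z)$ are Euclidean. The relative interior, affine hull and indicator function of a set $S$ are $\ri S$, $\aff S$ and $\iota_S$. With $f=\ip{c}{\cdot}+\iota_\K$ and $g=\iota_{\{b\}}$, the KKT mapping is
\begin{equation}\label{eq:F}
\cF(z)=\big(\partial f(x)+A^\top y\big)\times\big(\partial g^*(y)-Ax\big).
\end{equation}
Explicitly, $w\in\cF(z)$ means that $x\in\K$ and
\begin{equation}\label{eq:w}
w=(c+A^\top y-s,\ b-Ax)\quad\text{for some } s\in\K^* \text{ with } \ip{x}{s}=0 .
\end{equation}
Let $\Zs=\cF^{-1}(0)$, a closed set. The duality gap of a feasible pair is $\ip{x}{c+A^\top y}$, so $\Zs$, when nonempty, is the set of primal-dual optimal pairs. The mapping $\cF$ is monotone, being a subdifferential plus a skew-adjoint linear map. In particular,
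\begin{equation}\label{eq:mono}
\ip{w}{z-p}\ge0\qquad\text{for all } w\in\cF(z),\ p\in\Zs .
\end{equation}

\paragraph{Strict complementarity and quadratic facial violation}
Fix $\bar z=(\bar x,\bar y)\in\Zs$ and put $\bar s=c+A^\top\bar y$. The complementary faces at $\bar z$ are
\[
\cC=\K\cap\bar s^\perp,\qquad \cD=\K^*\cap\bar x^\perp .
\]
The two hypotheses of \cite{DLY} are the following.

\begin{mydef}[Strict complementarity]
The solution $\bar z$ is strictly complementary if $\bar x\in\ri\cC$ and $\bar s\in\ri\cD$.
\end{mydef}

\begin{mydef}[Quadratic facial violation]
QFV holds at $\bar z$ if for every compact $B\subset\mathbf E$ there is $\kappa>0$ such that
\[
\dist^2(x,\cC)\le\kappa\ip{x}{\bar s}\quad(x\in\K\cap B),\qquad
\dist^2(s,\cD)\le\kappa\ip{\bar x}{s}\quad(s\in\K^*\cap B).
\]
\end{mydef}

\begin{rem}
QFV is automatic for products of nonnegative, second-order and semidefinite cones. See \cite[Section 3.2]{DLY} for these and other examples.
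\end{rem}

\section{An error bound at a strictly complementary solution}\label{sec:eb}

The two hypotheses enter the proof only through the next proposition.

\begin{prop}[Error bound]\label{prop:eb}
Suppose that $\bar z$ is strictly complementary and QFV holds at $\bar z$. Then there are $\delta\in(0,1]$ and $\mu>0$ such that every $z\in B_\delta(\bar z)$ has the following properties.
\begin{enumerate}
\item[(a)] The point $\hat z$ of $\Zs$ nearest to $z$ satisfies $2\hat z-\bar z\in\Zs$.
\item[(b)] For every $w\in\cF(z)$ with $\|w\|\le1$,
\[
\dist^2(z,\Zs)\le\mu\big(\|w\|^2+\ip{w}{z-\bar z}\big).
\]
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{The solution set is locally affine.}
If $Ax=b$ and $s=c+A^\top y$, then $\ip{x-\bar x}{s-\bar s}=0$, that is, $\ip{x}{s}=\ip{x}{\bar s}+\ip{\bar x}{s}$. For a feasible pair both terms on the right are nonnegative, so
\[
\Zs=\{z:\ Ax=b,\ x\in\cC,\ c+A^\top y\in\cD\}.
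\]
Replacing $\cC$ and $\cD$ by their linear spans gives an affine space $\cV\supset\Zs$. It is the zero set of the affine map
\[
R(z)=\big(b-Ax,\ \proj_{\cC^\perp}x,\ \proj_{\cD^\perp}(c+A^\top y)\big).
\]
The linear part of $R$ is injective on the orthogonal complement of its kernel, so there is $H>0$ with $\dist(z,\cV)\le H\|R(z)\|$ for all $z$.

By strict complementarity, $\cV\cap B_{2\delta}(\bar z)\subset\Zs$ for some $\delta\in(0,1]$. For $z\in B_\delta(\bar z)$, the point $\hat z=\proj_\cV z$ lies in $B_\delta(\bar z)$, so both $\hat z$ and $2\hat z-\bar z$ lie in $\cV\cap B_{2\delta}(\bar z)\subset\Zs$. Thus $\hat z$ is the nearest solution, (a) holds, and $\dist(z,\Zs)\le H\|R(z)\|$.

\smallskip
\textbf{QFV bounds the residual.}
Write $w$ as in \eqref{eq:w}, so that $w=(\bar s-s+A^\top(y-\bar y),\,-A(x-\bar x))$. Pairing with $z-\bar z$ cancels the terms containing $A$:
\begin{equation}\label{eq:cross}
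\ip{w}{z-\bar z}=\ip{\bar s-s}{x-\bar x}=\ip{x}{\bar s}+\ip{\bar x}{s}.
\end{equation}
Since $z\in B_\delta(\bar z)$ and $\|w\|\le1$, the points $x$ and $s$ lie in a fixed compact set. Let $\kappa$ be its QFV constant. Then
\[
\|R(z)\|^2\le\|b-Ax\|^2+\dist^2(x,\cC)+2\dist^2(s,\cD)+2\|c+A^\top y-s\|^2
\le2\|w\|^2+2\kappa\ip{w}{z-\bar z}.
\]
This gives (b) with $\mu=2H^2\max\{1,\kappa\}$.
\end{proof}

\section{Local linear convergence and acceleration}\label{sec:linear}

We recall the two methods in the form used in \cite{DLY}, and then state and prove the theorem.

\begin{itemize}
\item PDHG, with stepsize $\eta>0$ such that $\eta\|A\|\le1$:
\[
x^+=\prox_{\eta f}(x-\eta A^\top y),\qquad y^+=\prox_{\eta g^*}\big(y+\eta A(2x^+-x)\big).
\]
\item ADMM, with penalty $\rho>0$ and $A$ surjective:
\begin{align*}
v^+&=\argmin_v\big\{f^*(v)-\ip{x}{v}+\tfrac\rho2\|v+A^\top y\|^2\big\},\qquad x^+=x-\rho(v^++A^\top y),\\
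y^+&=\argmin_u\big\{g^*(u)-\ip{Ax^+}{u}+\tfrac\rho2\|v^++A^\top u\|^2\big\}.
\end{align*}
\end{itemize}

\begin{thm}[Local linear convergence]\label{thm:main}
Suppose that $\bar z$ is strictly complementary and QFV holds at $\bar z$. For either method there are $r,C>0$ and $q\in(0,1)$ such that, whenever $z^0\in B_r(\bar z)$, the iterates $z^k$ converge to some $z^\infty\in\Zs$ and
\[
\dist(z^k,\Zs)\le\|z^k-z^\infty\|\le Cq^k\dist(z^0,\Zs)\qquad\text{for all }k\ge0 .
\]
\end{thm}

Taking $\tilde r=Cr$ gives the bound $\dist(z^k,\Zs)\le q^k\tilde r$ stated in \cite[Section 5]{DLY}. A run that converges to $\bar z$ eventually enters $B_r(\bar z)$, so the theorem covers that case as well.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

A step of either method satisfies
\begin{equation}\label{eq:step}
\tau^{-1}(x-x^+)-A^\top y\in\partial f(x^+),\qquad M(y-y^+)+A(2x^+-x)\in\partial g^*(y^+).
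\end{equation}
For PDHG this is the definition of the proximal maps, with $\tau=\eta$ and $M=\eta^{-1}I$. For ADMM, the two minimizations give $x^+\in\partial f^*(v^+)$, hence $v^+\in\partial f(x^+)$, and $Ax^+-\rho A(v^++A^\top y^+)\in\partial g^*(y^+)$. Substituting $v^+=\rho^{-1}(x-x^+)-A^\top y$ gives \eqref{eq:step} with $\tau=\rho$ and $M=\rho AA^\top$. Rearranged, \eqref{eq:step} reads
\begin{equation}\label{eq:osm}
P(z-z^+)\in\cF(z^+),\qquad P=\begin{bmatrix}\tau^{-1}I&-A^\top\\-A&M\end{bmatrix}.
\end{equation}
In both cases $M\succ0$ and $M\succeq\tau AA^\top$, so $P\succeq0$. Put $\|u\|_P^2=\ip{u}{Pu}$ and $\lambda=\|P\|$. Then $\|Pu\|^2\le\lambda\|u\|_P^2\le\lambda^2\|u\|^2$.

Let $w^j=P(z^j-z^{j+1})\in\cF(z^{j+1})$. Expanding the square gives the Fej\'er identity
\begin{equation}\label{eq:fejer}
\Delta_j(p):=\|z^j-p\|_P^2-\|z^{j+1}-p\|_P^2=\|z^j-z^{j+1}\|_P^2+2\ip{w^j}{z^{j+1}-p}.
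\end{equation}
Thus $\Delta_j$ is an affine function of $p$, and by \eqref{eq:mono} it is nonnegative on $\Zs$. The next lemma turns this into control in the Euclidean norm, even when $P$ is singular.

\begin{lem}[Retention]\label{lem:ret}
There is $L\ge1$, independent of $z^0$, such that $\|z^j-p\|\le L\|z^k-p\|$ for all $j\ge k\ge0$ and $p\in\Zs$.
\end{lem}

\begin{proof}
With $(u_1,u_2)=Pz$, the inclusions \eqref{eq:step} say that
\[
x^+=(\tau^{-1}I+\partial f)^{-1}(u_1),\qquad y^+=(M+\partial g^*)^{-1}(u_2+2Ax^+).
\]
Inverses of strongly monotone maps are single-valued and Lipschitz, so $z^+$ is a Lipschitz function of $Pz$. Every $p\in\Zs$ is a fixed point, because $z=z^+=p$ satisfies \eqref{eq:osm}. Hence there is a constant $\ell$ with
\begin{equation}\label{eq:lip}
\|z^+-p\|\le\ell\|z-p\|_P\qquad\text{for all } z \text{ and all } p\in\Zs .
\end{equation}
For $j>k$, the nonnegativity of $\Delta_i(p)$ now gives $\|z^j-p\|\le\ell\|z^{j-1}-p\|_P\le\ell\|z^k-p\|_P$. Take $L=\max\{1,\ell\sqrt\lambda\}$.
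\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $r=L^{-1}\min\{\delta,1/(2\lambda)\}$ and $z^0\in B_r(\bar z)$, and write $d_j=\dist(z^j,\Zs)$. By Lemma \ref{lem:ret}, all iterates lie in $B_{Lr}(\bar z)\subset B_\delta(\bar z)$, and so $\|w^j\|\le2\lambda Lr\le1$. Both terms on the right of \eqref{eq:fejer} are nonnegative at $p=\bar z$, so Proposition \ref{prop:eb}(b) gives
\[
d_{j+1}^2\le\mu\big(\lambda\|z^j-z^{j+1}\|_P^2+\ip{w^j}{z^{j+1}-\bar z}\big)\le\mu(\lambda+1)\,\Delta_j(\bar z).
\]
Fix $k$, and let $\hat z^k$ be the solution nearest to $z^k$. By Proposition \ref{prop:eb}(a), $2\hat z^k-\bar z$ is a solution. Since $\Delta_j$ is affine and nonnegative on $\Zs$,
\[
\Delta_j(\bar z)\le\Delta_j(\bar z)+\Delta_j(2\hat z^k-\bar z)=2\Delta_j(\hat z^k).
\]
The sum of $\Delta_j(\hat z^k)$ over $j\ge k$ telescopes and is at most $\|z^k-\hat z^k\|_P^2\le\lambda d_k^2$. Therefore
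\[
\sum_{j>k}d_j^2\le\theta\,d_k^2,\qquad\theta:=2\mu\lambda(\lambda+1).
\]
In terms of the tails $S_k=\sum_{j\ge k}d_j^2<\infty$, this says $S_{k+1}\le\theta(S_k-S_{k+1})$. So $S_{k+1}\le q^2S_k$ with $q=\sqrt{\theta/(1+\theta)}$, and
\[
d_k^2\le S_k\le q^{2k}S_0\le(1+\theta)\,q^{2k}d_0^2 .
\]
Finally, Lemma \ref{lem:ret} with $p=\hat z^k$ gives $\|z^j-z^k\|\le(1+L)d_k$ for $j\ge k$. Hence $(z^k)$ is a Cauchy sequence, its limit $z^\infty$ lies in $\Zs$, and the theorem holds with $C=(1+L)\sqrt{1+\theta}$.
\end{proof}

\subsection{Extension: metric subregularity and restarted Halpern acceleration}\label{sec:ext}

The proof of Theorem \ref{thm:main} is complete. We now recover two companion results of \cite{DLY}.

\begin{cor}[Metric subregularity]\label{cor:ms}
Under the hypotheses of Theorem \ref{thm:main}, there is $\gamma>0$ such that $\gamma\dist(z,\Zs)\le\dist(0,\cF(z))$ for all $z$ near $\bar z$.
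\end{cor}

\begin{proof}
Let $z\in B_\delta(\bar z)$, $w\in\cF(z)$ and $d=\dist(z,\Zs)$. Applying \eqref{eq:mono} at $p=2\hat z-\bar z$ gives $\ip{w}{z-\bar z}\le2\ip{w}{z-\hat z}\le2\|w\|d$. If $\|w\|\le1$, Proposition \ref{prop:eb}(b) yields $d^2\le\mu\|w\|^2+2\mu\|w\|d$, so $d\le(2\mu+1)\|w\|$. Otherwise $d\le\delta\le\|w\|$. Take $\gamma=1/(2\mu+1)$.
\end{proof}

Let $T$ denote the map $z\mapsto z^+$. The restarted Halpern scheme with epoch length $k^*$ is
\[
z^{n,k}=\tfrac{k}{k+1}Tz^{n,k-1}+\tfrac1{k+1}z^{n,0}\quad(1\le k\le k^*),\qquad z^{n+1,0}=Tz^{n,k^*}.
\]

\begin{cor}[Acceleration]\label{cor:restart}
Let $\gamma$ be as in Corollary \ref{cor:ms} and let $k^*\ge2e\lambda/\gamma$. If $z^{0,0}$ is close enough to $\bar z$, then $\dist(z^{n,0},\Zs)\le e^{-n}\dist(z^{0,0},\Zs)$ for all $n\ge0$.
\end{cor}

\begin{proof}
This deduction follows \cite[Section 5.3]{DLY}. By \eqref{eq:osm} and monotonicity, $\|Tz-Tz'\|_P^2\le\ip{P(z-z')}{Tz-Tz'}$. So $T$ induces a nonexpansive map on the Hilbert space $(\mathbf E\times\mathbf F)/\ker P$ with norm $\|\cdot\|_P$. By induction $\|z^{n,k}-\bar z\|_P\le\|z^{0,0}-\bar z\|_P$, and then \eqref{eq:lip} gives $\|z^{n,0}-\bar z\|\le L\|z^{0,0}-\bar z\|$. Thus Corollary \ref{cor:ms} applies at every $z^{n,0}$.

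Lieder \cite[Theorem 2.1]{Lieder} proved that, for a nonexpansive map $T$ on a Hilbert space with a fixed point $p$, the iterates $u^k=\frac{k}{k+1}Tu^{k-1}+\frac1{k+1}u^0$ satisfy $\|u^k-Tu^k\|\le2\|u^0-p\|/(k+1)$. Taking $p$ to be the solution nearest to $z^{n,0}$, we obtain
\[
\gamma\dist(z^{n+1,0},\Zs)\le\|P(z^{n,k^*}-Tz^{n,k^*})\|\le\frac{2\lambda}{k^*+1}\dist(z^{n,0},\Zs)\le\frac{\gamma}{e}\dist(z^{n,0},\Zs).\qedhere
\]
\end{proof}

\section{Generalization: convex composite programs}\label{sec:comp}

Consider now the problem $\min_x f(x)+g(Ax)$, where $f$ and $g$ are arbitrary proper closed convex functions. Define $\cF$ by \eqref{eq:F} and let $\Zs=\cF^{-1}(0)$. Set
\[
h(z)=f(x)+g^*(y),\qquad Jz=(-A^\top y,\,Ax),
\]
so that $\cF=\partial h-J$ and $J$ is skew-adjoint. Fix $\bar z\in\Zs$, put $\bar v=J\bar z\in\partial h(\bar z)$, and define
\[
\phi(z)=h(z)-h(\bar z)-\ip{\bar v}{z-\bar z},\qquad\psi(v)=h^*(v)-h^*(\bar v)-\ip{\bar z}{v-\bar v}.
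\]
These functions are nonnegative. Their zero sets take the place of the two faces:
\[
\cC=\partial h^*(\bar v)=\partial f^*(-A^\top\bar y)\times\partial g(A\bar x),\qquad
\cD=\partial h(\bar z)=\partial f(\bar x)\times\partial g^*(\bar y).
\]

\begin{mydef}[Composite hypotheses]\label{def:comp}
Strict complementarity holds at $\bar z$ if $\bar z\in\ri\cC$ and $\bar v\in\ri\cD$. Quadratic subdifferential violation (QSV) holds at $\bar z$ if for each compact set there is $\kappa>0$ such that $\dist^2(\cdot,\cC)\le\kappa\phi$ and $\dist^2(\cdot,\cD)\le\kappa\psi$ on that set.
\end{mydef}

Since $h$ and $h^*$ are separable, these are the conditions that \cite[Section 6.1]{DLY} imposes on $f$, $g^*$, $f^*$ and $g$, grouped in pairs.

\begin{thm}[Composite programs]
If strict complementarity and QSV hold at $\bar z$, then the conclusions of Proposition \ref{prop:eb}, Theorem \ref{thm:main} and Corollaries \ref{cor:ms} and \ref{cor:restart} hold for the composite problem.
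\end{thm}

\begin{proof}
Section \ref{sec:linear} uses the conic structure only through Proposition \ref{prop:eb}, so it suffices to prove that proposition. From $h(\bar z)+h^*(\bar v)=\ip{\bar z}{\bar v}$ and $\ip{Jz-\bar v}{z-\bar z}=0$ we get, for all $z$ and $v$,
\begin{equation}\label{eq:FY}
\phi(z)+\psi(v)=\big[h(z)+h^*(v)-\ip{z}{v}\big]+\ip{v-Jz}{z-\bar z}.
\end{equation}
The bracket vanishes if and only if $v\in\partial h(z)$.

\smallskip
\textbf{The solution set is locally affine.}
Taking $v=Jz$ in \eqref{eq:FY} shows that $\Zs$ is the closed set $\{z:\ z\in\cC,\ Jz\in\cD\}$. It is contained in the zero set $\cV$ of the affine map
\[
R(z)=\big(z-\proj_{\aff\cC}z,\ Jz-\proj_{\aff\cD}Jz\big).
\]
Strict complementarity gives $\cV\cap B_{2\delta}(\bar z)\subset\Zs$ for some $\delta\in(0,1]$. Projecting onto $\cV$ as in Section \ref{sec:eb} gives (a), and $\dist(z,\Zs)\le H\|R(z)\|$ on $B_\delta(\bar z)$.

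\smallskip
\textbf{QSV bounds the residual.}
Let $z\in B_\delta(\bar z)$ and $w=v-Jz$, where $v\in\partial h(z)$ and $\|w\|\le1$. Then $z$ and $v$ lie in a fixed compact set, and \eqref{eq:FY} reads $\phi(z)+\psi(v)=\ip{w}{z-\bar z}$. Hence
\[
\|R(z)\|^2\le\dist^2(z,\cC)+2\dist^2(v,\cD)+2\|w\|^2\le2\|w\|^2+2\kappa\ip{w}{z-\bar z},
\]
which gives (b).
\end{proof}

\section{Conclusions}\label{sec:concl}

We have given an elementary proof of the local linear convergence theorem of Ding, Lu and Yang, in its conic and composite forms. Each hypothesis has a single role. Strict complementarity makes the solution set affine near the reference solution. Quadratic facial violation bounds the squared distance to that affine space by a multiple of the decrease in the Fej\'er identity. Summing these decreases gives the linear rate for PDHG and ADMM together.

\end{document}
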